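# Pricing Resubmission One Variant at a Time: A Short Proof of the Entropy Bound for Skill Admission

Claude

*Autonomous unpublished manuscript*

## Abstract

A registry that lets authors resubmit must divide its error budget among their attempts. Chettupalli and Dingari (2026) showed that the resulting cost to an honest author is governed by the entropy of the attempt count, plus a divergence for a mismatched spending schedule. Their proof imports a change-of-measure inequality for stopped experiments, and finds the least-favourable null by an optimization with two cases. We prove the same theorem, with the same hypotheses and constants, without either step. The lower bound follows from the drift of one bounded process, built from the null probability of admission given the scores so far. The least-favourable null follows from the intermediate value theorem. The only sequential tool is a telescoping sum, and the proof assumes nothing beyond textbook measure theory.

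## 1 Introduction

A skill registry examines each submitted version of an agent skill on hidden task variants, and lists it once the scores are convincing. An author who is refused may try again, so the exams of one lineage of versions have to share an error budget. Smaller levels make longer exams, and honest authors pay for them.

The main theorem of Chettupalli and Dingari (2026, Theorem 7), hereafter CD, quantifies this payment. Suppose the helpful version arrives at an attempt with law $\pi$, and attempt $k$ receives a share $q_k$ of the budget. For the best exams of power one, the extra cost is $\{H(\pi)+\mathrm{KL}(\pi\|q)\}/K_{\inf}$ variants up to additive constants, where $K_{\inf}$ is the information in one variant.

Averaging over attempts is the easy part of their proof. The work lies in bounding the length of an arbitrary exam from below, and in constructing the null law against which that bound is tight. We simplify both parts.

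**Findings.**

1. **The lower bound needs no likelihood ratio of transcripts** (Proposition 2). Let $u_n$ be the probability of admission if every score after the $n$-th were drawn from a null law $Q$. Under the helpful law $P$, the bounded process $\log(c+u_n)$ rises by at most $\mathrm{KL}(P\|Q)$ per variant on average. One choice of $c$ gives CD's constant exactly.
2. **The least-favourable law needs no optimization** (Proposition 3). Divide $P$ by the payoff of a bet, and raise the bet until the first moment reaches the null mean. No derivative is taken, and the all-in bet is not a separate case.

**Contributions.** (i) A proof of the lower bound that reuses two elementary facts already needed elsewhere in the theorem (Lemma 1). (ii) A construction of the least-favourable law that treats every $P$ at once. Together they give the complete proof in Appendix A.

**What we do not claim.** The theorem is CD's, and the one-exam bounds and the duality are older. We keep CD's summability argument, overshoot estimate and averaging over attempts, each of which takes a line or two. Our contribution is the shorter route through the two harder steps.

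## 2 Related work

**Lower bounds on sample size.** The one-exam bound goes back to Wald (1945). CD take it from Lemma 1 of Kaufmann et al. (2016); see also Garivier et al. (2019). The usual proof computes the divergence between two laws of the stopped transcript and then reduces the transcript to the decision. Balsubramani (2026) accounts for the loss at each step of that argument, and Agrawal et al. (2025) sharpen the bound for power-one tests of general composite nulls. Nearer to our viewpoint, Jacobsen et al. (2026, Section 3.2) bound the length of private tests by limiting the logarithmic growth of e-processes.

**Conditional rejection probabilities.** The process $u_n$ appears in stochastic curtailment (Lan et al., 1982) and adaptive trial design (Müller and Schäfer, 2004). Koning and van Meer (2025) use it to make any test anytime-valid, and Clerico et al. (2026) use it to bet optimally before a deadline. Relating the logarithm of such a martingale to an entropy cost is also familiar from Föllmer's drift (see Lehec, 2013). We borrow both ideas and apply them to the length of an exam.

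**Duality for bounded means.** The identity between $K_{\inf}$ and the best betting growth rate is due to Honda and Takemura (2010), and Garivier et al. (2022) give a direct proof. Larsson et al. (2025) develop the duality for arbitrary nulls. These arguments start from an optimization problem. The equation that we solve is a rescaling of the multiplier equation of empirical likelihood (Owen, 1988).

## 3 The resubmission problem

**Scores and bets.** Fix $\alpha,m_0\in(0,1)$ and put $\bar\alpha=\log\{1/(1-\alpha)\}$. Each variant produces a score in $[0,1]$. A law on $[0,1]$ is *null* if its mean is at most $m_0$. Throughout, $P$ is a law on $[0,1]$ with mean above $m_0$. For $0\le\lambda\le1/m_0$ define
$$
b_\lambda(x)=1+\lambda(x-m_0),\qquad g_P(\lambda)=\mathbb E_P\log b_\lambda(X),\qquad K_{\inf}=\inf_{Q\text{ null}}\mathrm{KL}(P\|Q).
$$
The payoff $b_\lambda(x)=(1-\lambda m_0)+\lambda x$ is a convex combination of $1$ and $x/m_0$, so
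$$
x\le b_\lambda(x)\le 1/m_0. \tag{1}
$$

**Exam.** An exam reads scores $X_1,X_2,\dots$ and may use an independent random seed $U$. Let $\mathcal F_n=\sigma(U,X_1,\dots,X_n)$. The exam consists of a stopping time $\tau\le\infty$ and an admission event $A\subseteq\{\tau<\infty\}$ with $A\cap\{\tau\le n\}\in\mathcal F_n$ for all $n$. A subscript $P$ or $Q$ means that the scores are i.i.d. from that law. The *power* is $\Pr_P(A)$.

The *betting exam* with bet $\lambda$ and level $a$ stops and admits when the wealth $W_n=\prod_{i\le n}b_\lambda(X_i)$ first reaches $1/a$ (Waudby-Smith and Ramdas, 2024). At level $0$ it never stops.

**Lineage.** A gate runs exam $k$ on version $k$, with fresh variants and a fresh seed. The author may choose each version using the whole history. A version is *useless* if each of its scores has conditional mean at most $m_0$, given the history before its exam, the version and its earlier scores. A gate is *lineage-valid* if every author who submits only useless versions obtains an admission with probability at most $\alpha$.

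**Honest author.** An honest author submits useless versions before attempt $J\sim\pi$, and at attempt $J$ a version with i.i.d. scores from $P$. The event $\{J=k\}$ may depend on earlier exams, but is settled before the randomness of exam $k$ is revealed. As in CD, exam $J$ is run regardless of earlier decisions, and the cost is $C=\mathbb E[\tau_J]$.

We write $H(\pi)=\sum_k\pi_k\log(1/\pi_k)$ and $\mathrm{KL}(\pi\|q)=\sum_k\pi_k\log(\pi_k/q_k)$, omitting terms with $\pi_k=0$ and allowing infinite values. The binary entropy is $h(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta)$.

## 4 The price of resubmission from one-step inequalities

We state two elementary facts, then two propositions about a single exam, and then the theorem. Appendix A contains all the proofs.

**Lemma 1 (One step, and a sum of steps).**

*(a) If $\mathrm{KL}(P\|Q)<\infty$ and $f\ge0$ is bounded and measurable, then*
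$$
\mathbb E_P\log f\le\log\mathbb E_Qf+\mathrm{KL}(P\|Q).
$$

*(b) Let $(Z_n)$ be integrable and adapted to a filtration $(\mathcal F_n)$, with $\mathbb E[Z_i-Z_{i-1}\mid\mathcal F_{i-1}]\le d$ for all $i$ and some $d\in\mathbb R$. For every stopping time $\tau$ and every $n$,*
$$
\mathbb E Z_{\tau\wedge n}\le\mathbb EZ_0+d\,\mathbb E[\tau\wedge n].
$$

Part (a) is the easy half of the formula of Donsker and Varadhan (1975). Part (b) is the telescoping sum behind Wald's identity and the inequality of Ville (1939).

**Proposition 2 (Length of one exam).**

*(a) Let $Q$ be null with $\mathrm{KL}(P\|Q)<\infty$. If an exam has $\Pr_Q(A)\le s\le1$ and power at least $1-\beta\ge1/2$, then*
$$
\mathrm{KL}(P\|Q)\,\mathbb E_P\tau\ \ge\ (1-\beta)\log(1/s)-h(\beta).
$$

*(b) The betting exam at level $a\in(0,1)$ admits a useless version with probability at most $a$, conditionally on the history. If $g_P(\lambda)>0$, it has power one and*
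$$
g_P(\lambda)\,\mathbb E_P\tau\ \le\ \log(1/a)+\log(1/m_0).
$$

To see the idea of part (a), let $Q$ be a fair coin, let $P$ always score $1$, and admit exactly when the first $N$ scores are all $1$. The conditional null probability of admission starts at $2^{-N}$ and must reach $1$. Under $P$ it doubles with each variant, and $\log2=\mathrm{KL}(P\|Q)$. By Lemma 1(a), no exam can raise its logarithm faster on average. Adding a constant $c$ inside the logarithm limits the loss when the exam refuses a helpful version.

**Proposition 3 (The least-favourable law as a first root).** *Let $\psi(\lambda)=\mathbb E_P[X/b_\lambda(X)]$, with $0/0=0$. The equation $\psi(\lambda)=m_0$ has a smallest root $\lambda^*\in(0,1/m_0]$, and the measure $P(dx)/b_{\lambda^*}(x)$ has mass at most one. Placing the missing mass at $0$ gives a null law $Q^*$ with*
$$
\mathrm{KL}(P\|Q^*)=g_P(\lambda^*)=K_{\inf}\in(0,\infty).
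$$
*Moreover, $\lambda^*$ is the unique maximizer of $g_P$.*

The last assertion identifies $Q^*$ with the law in CD's theorem. There is a simple reason why no cases arise, although the proof does not use it. In the interior, $\psi(\lambda)-m_0=(1-\lambda m_0)\,g_P'(\lambda)$, and the extra factor turns a maximum at the endpoint $1/m_0$ into a root as well.

**Theorem 4 (Price of resubmission-proofness; CD, Theorem 7).**

*(a) Take a lineage-valid gate in which the rule of exam $k$ is determined by $k$, and each exam has power at least $1-\beta\ge1/2$. Define $q_k$ by $\Pr_{Q^*}(\text{exam }k\text{ admits})=\bar\alpha q_k$. Then $\sum_kq_k\le1$, $\mathrm{KL}(\pi\|q)\ge0$, and*
$$
C\ \ge\ \frac{(1-\beta)\{\log(1/\bar\alpha)+H(\pi)+\mathrm{KL}(\pi\|q)\}-h(\beta)}{K_{\inf}}.
$$

*(b) Let $q_k\ge0$ with $\sum_kq_k\le1$, and let $\lambda\in[0,1/m_0]$ with $g_P(\lambda)>0$. The gate that runs the betting exam with bet $\lambda$ and level $\alpha q_k$ at attempt $k$ is lineage-valid, and*
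$$
C\ \le\ \frac{\log(1/\alpha)+H(\pi)+\mathrm{KL}(\pi\|q)+\log(1/m_0)}{g_P(\lambda)}.
$$

**What the proof covers.** The law $P$ may have any support and may have an atom at $0$. Exams may be randomized and need not terminate, and $H(\pi)$ may be infinite.

CD's two-sided estimate, their Eq. (4), also follows. With $\lambda=\lambda^*$, exam $k$ of part (b) has power one and admits $Q^*$ with probability at most $\alpha q_k$. Averaging both parts of Proposition 2 over $\pi$, with $\beta=0$, gives
$$
0\ \le\ K_{\inf}C-\{\log(1/\alpha)+H(\pi)+\mathrm{KL}(\pi\|q)\}\ \le\ \log(1/m_0)
$$
whenever the term in braces is finite.

## 5 Discussion, limitations and conclusion

**What has been removed.** CD's is the only earlier proof of Theorem 4 that we know. Table 1 compares it with ours.

*Table 1: What each proof uses.*

| Step | CD | This paper |
|---|---|---|
| Lower bound for one exam | Cited change-of-measure lemma; estimate of the Bernoulli divergence; continuity and monotonicity of $h$ | Lemma 1 for $\log(c+u_n)$ |
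| Least-favourable law | Maximizer of $g_P$; differentiation under the integral; interior and endpoint cases | First root of $\psi=m_0$; Fatou's lemma |
| Validity | Ville's inequality; induction over attempts | Lemma 1(b) for $W_n$; union bound |
| Cost and power of betting | Wald's identity; strong law | Lemma 1(b) for $-\log W_n$ |

The savings are in the first two rows, since the last two only write out standard arguments. A self-contained version of the classical lower bound must introduce the likelihood ratio of the stopped transcript, justify changing measure with it, evaluate its expected logarithm and pass to the binary decision. We compare $P$ with $Q$ on a single score only.

This does not move the work into a new tool. CD already use the computation of Lemma 1(a) for weak duality, and Lemma 1(b), in the form of Wald's identity, for the upper bound. Those two steps turn out to give the lower bound too.

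**Limitations.** The scope is that of CD's theorem. The lower bound is for exams fixed in advance, and $C$ omits the variants spent on useless versions. We do not reprove CD's results on minimax schedules, learned schedules or mixtures of bets.

**Conclusion.** An exam of power one must raise its conditional null probability of admission from its size to one, at an expected rate of at most $K_{\inf}$ nats per variant. The best bet achieves this rate up to one overshoot. The sizes must be summable over a lineage, and averaging their logarithms produces the entropy.

## Appendix A. Proofs for Section 4

**Lemma 1.** *(a)* Let $r=dP/dQ$, which is positive $P$-almost surely. Jensen's inequality gives
$$
\mathbb E_P\log f-\mathrm{KL}(P\|Q)=\mathbb E_P\log(f/r)\le\log\mathbb E_P[f/r]\le\log\mathbb E_Qf .
$$

*(b)* Take expectations in $Z_{\tau\wedge n}-Z_0=\sum_{i=1}^n\mathbf 1\{\tau\ge i\}(Z_i-Z_{i-1})$, using $\{\tau\ge i\}\in\mathcal F_{i-1}$. ∎

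**Proposition 2.** *(a)* View $A$ as a set of sequences $(U,x_1,x_2,\dots)$. Fix $c\in(0,1]$ and put
$$
u_n=Q^{\otimes\mathbb N}\{y:(U,X_1,\dots,X_n,y_1,y_2,\dots)\in A\},\qquad Z_n=\log(c+u_n).
$$
The process $Z$ is bounded. By Fubini's theorem, integrating the last score in $u_i$ against $Q$ gives $u_{i-1}$, for every value of the seed and the earlier scores. Apply Lemma 1(a) to $c+u_i$ as a function of that last score:
$$
\mathbb E_P[Z_i\mid\mathcal F_{i-1}]\le Z_{i-1}+\mathrm{KL}(P\|Q).
$$

At the start, $\mathbb Eu_0=\Pr_Q(A)\le s$, so $\mathbb EZ_0\le\log(c+s)$ by Jensen's inequality. If the exam has admitted by time $n$, then $u_{\tau\wedge n}=1$ and $Z_{\tau\wedge n}\ge0$. Otherwise $Z_{\tau\wedge n}\ge\log c$. Lemma 1(b) therefore gives
$$
\{1-\Pr\nolimits_P(A,\ \tau\le n)\}\log c\ \le\ \log(c+s)+\mathrm{KL}(P\|Q)\,\mathbb E_P\tau .
$$
Let $n\to\infty$. Since $1-\Pr_P(A)\le\beta$ and $\log c\le0$,
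$$
\mathrm{KL}(P\|Q)\,\mathbb E_P\tau\ \ge\ \beta\log c-\log(c+s). \tag{2}
$$

Take $c=\beta s/(1-\beta)\le1$, or let $c\downarrow0$ if $\beta s=0$. Then $c+s=s/(1-\beta)$, and the right side of (2) becomes $(1-\beta)\log(1/s)-h(\beta)$.

*(b)* Condition on the history. For a useless version,
$$
\mathbb E[W_i-W_{i-1}\mid\mathcal F_{i-1}]=\lambda W_{i-1}(\mathbb E[X_i\mid\mathcal F_{i-1}]-m_0)\le0 .
$$
Lemma 1(b) with $d=0$ gives $\Pr(\tau\le n)/a\le\mathbb EW_{\tau\wedge n}\le1$ for all $n$, which proves validity.

Under $P$, the variable $\log b_\lambda(X)$ is bounded above and has positive mean, so it is integrable. The wealth is below $1/a$ before $\tau$, so $W_{\tau\wedge n}\le1/(am_0)$ by (1). Lemma 1(b) with $Z_n=-\log W_n$ and $d=-g_P(\lambda)$ gives
$$
g_P(\lambda)\,\mathbb E_P[\tau\wedge n]\le\mathbb E_P\log W_{\tau\wedge n}\le\log\frac1{am_0}.
$$
Let $n\to\infty$. In particular $\tau$ is finite almost surely, so the power is one. ∎

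**Proposition 3.** By (1), the integrand of $\psi$ lies in $[0,1]$. It is continuous in $\lambda$, so $\psi$ is continuous on $[0,1/m_0]$ by dominated convergence. Since
$$
\psi(0)=\mathbb E_PX>m_0\ge m_0P(X>0)=\psi(1/m_0),
$$
a smallest root $\lambda^*>0$ exists, and $\psi>m_0$ before it. For $\lambda<\lambda^*$,
$$
1=\mathbb E_P\frac{(1-\lambda m_0)+\lambda X}{b_\lambda(X)}\ \ge\ (1-\lambda m_0)\,\mathbb E_P\frac1{b_\lambda(X)}+\lambda m_0,
$$
so $\mathbb E_P[1/b_\lambda(X)]\le1$. Fatou's lemma extends this to $\lambda^*$. Hence $b_{\lambda^*}>0$ holds $P$-almost surely, and $Q^*$ is a probability law with mean $\psi(\lambda^*)=m_0$.

By construction $dP/dQ^*\le b_{\lambda^*}$, so $\mathrm{KL}(P\|Q^*)\le g_P(\lambda^*)$. Every null $Q$ has $\mathbb E_Qb_\lambda\le1$, so Lemma 1(a) gives $g_P(\lambda)\le\mathrm{KL}(P\|Q)$. Thus for all $\lambda\in[0,1/m_0]$,
$$
g_P(\lambda)\le K_{\inf}\le\mathrm{KL}(P\|Q^*)\le g_P(\lambda^*),
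$$
with equality throughout at $\lambda=\lambda^*$. The common value is finite by (1), and positive because $Q^*\ne P$. The maximizer is unique because the logarithm is strictly concave and $P(X\ne m_0)>0$. ∎

**Theorem 4.** In both parts, exam $k$ has a fixed rule and, given $J=k$, reads fresh i.i.d. scores from $P$. Hence
$$
C=\sum_k\pi_k\,\mathbb E_P\tau_k. \tag{3}
$$
If $\sum_kq_k\le1$, the inequality $\pi_k\log(\pi_k/q_k)\ge\pi_k-q_k$ shows that $\mathrm{KL}(\pi\|q)$ is well defined in $[0,\infty]$. Adding $H(\pi)$ term by term gives
$$
\sum_k\pi_k\log(1/q_k)=H(\pi)+\mathrm{KL}(\pi\|q). \tag{4}
$$

*(a)* Consider an author whose versions all have i.i.d. scores from $Q^*$. These versions are useless, and the outcomes of their exams are independent. Lineage validity gives
$$
e^{-\bar\alpha}=1-\alpha\le\prod_k(1-\bar\alpha q_k)\le e^{-\bar\alpha\sum_kq_k},
$$
so $\sum_kq_k\le1$. By Proposition 3 and Proposition 2(a) with $Q=Q^*$,
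$$
K_{\inf}\,\mathbb E_P\tau_k\ge(1-\beta)\{\log(1/\bar\alpha)+\log(1/q_k)\}-h(\beta).
$$
Substitute into (3) and use (4).

*(b)* By Proposition 2(b), the probability that version $k$ is useless and admitted is at most $\alpha q_k$. These bounds sum to at most $\alpha$, which proves validity, even if the lineage also contains helpful versions. The same proposition gives
$$
g_P(\lambda)\,\mathbb E_P\tau_k\le\log(1/\alpha)+\log(1/q_k)+\log(1/m_0).
$$
Both bounds are trivial when $q_k=0$. Substitute into (3) and use (4). ∎
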